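# How Far the QBF Merging Rules Lift to DQBF

Claude

*Autonomous unpublished manuscript*

**Abstract.** The calculi LD-Q-Res, LQU⁺-Res and IRM-calc become unsound when their order conditions are read as dependency conditions in DQBF. We determine the prefixes for which this happens. Each of the three is sound for all matrices over a prefix if and only if the prefix is a *forest*, which means that it avoids the five-variable prefix of the known counterexample. IRM-calc is therefore sound and complete exactly on forests, whereas Q-Res, QU-Res and LD-Q-Res are complete only on QBF prefixes.

We prove soundness by an algorithm that takes a refutation, queries candidate Skolem functions, and finds an assignment on which they fail. For a forest DQBF with $n$ variables and $m$ clauses it makes at most $3n\cdot m^{\log n}$ queries. This is optimal up to the constant in the exponent. We construct forest DQBFs with polynomial-size refutations in all three calculi for which even randomised algorithms need $m^{(1/4-o(1))\log n}$ queries.

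## 1 Introduction

In a dependency quantified Boolean formula (DQBF), each existential variable comes with the set of universal variables on which it may depend. Quantified Boolean formulas (QBF) are the case in which these sets form a chain. Dropping this requirement raises the complexity of deciding truth from PSPACE to NEXPTIME [18].

QBF has a well-studied family of resolution calculi. Q-Res [16] and its extension QU-Res [22] use universal reduction, while IR-calc [8] uses instantiation. Each can be strengthened by *merging* the two values of a universal variable into a symbol $*$. This gives LD-Q-Res [2], LQU⁺-Res [3] and IRM-calc [8].

All six calculi have a natural DQBF version, in which "$u$ is left of $x$" is read as "$x$ depends on $u$". Balabanov, Chiang and Jiang [1] showed that this version of Q-Res is incomplete. Beyersdorff, Chew, Schmidt and Suda [9] (see also [6]) extended that result to QU-Res and proved IR-calc sound and complete. They also showed the three merging calculi unsound, using a true formula with the prefix
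$$\forall u\,\forall v\,\exists x(u)\,\exists y(v)\,\exists z(u,v).\tag{1}$$

Later work added extension variables to obtain stronger DQBF calculi [19, 11]. Long-distance resolution has also been proved sound in combination with various dependency schemes [5, 17, 12]. Those soundness results start from a QBF and a dependency relation suited to its matrix. They do not say which prefixes make merging safe regardless of the matrix.

We answer this question by showing that (1) is the only obstruction. The prefixes that avoid it are those obtained by nesting quantifiers and placing prefixes side by side. We call them *forests*. They include all QBF prefixes and all Henkin prefixes with disjoint rows. They have the shape of quantifier trees [4], but here a clause may mix variables from any branches. Table 1 gives the resulting classification.

| Calculus | Sound on | Complete on |
|---|---|---|
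| Q-Res, QU-Res | all prefixes | **exactly the QBF prefixes** |
| LD-Q-Res | **exactly the forests** | **exactly the QBF prefixes** |
| LQU⁺-Res | **exactly the forests** | QBF prefixes, **but not all forests** |
| IR-calc | all prefixes | all prefixes |
| IRM-calc | **exactly the forests** | all prefixes |

*Table 1. The natural DQBF versions of the calculi. Bold entries are proved here.*

We then measure what is lost in passing from QBF to forests. A QBF refutation yields a winning strategy. Playing it against candidate Skolem functions exposes their failure after one evaluation of each function. On forests we solve the same task with quasi-polynomially many evaluations (Theorem 4). We prove that quasi-polynomially many are necessary, even for formulas with short LD-Q-Res refutations (Theorem 8). Merging thus remains sound on formulas for which polynomial black-box extraction is impossible.

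Our algorithm combines two known ideas. The first is strategy extraction by repeated restriction of a refutation [15, 14, 8]. The second is the splitting of clauses into independent parts. Splitting underlies fork extension [19], the PSPACE bound for DQBFs with equal or disjoint dependency sets [20], and the decision procedure for the QEALM fragment of first-order logic [10]. The last of these has a recursion like ours, but tries all splittings. We let the refutation and the Skolem functions select at most $m+1$ of them at each split. The lower bound uses a recursive composition of the equality formulas of [7].

## 2 Preliminaries

A *prefix* $\Pi$ consists of an ordered list $Y$ of universal variables, a set $X$ of existential variables, and a *dependency set* $Y_x\subseteq Y$ for each $x\in X$. A DQBF $\Pi\cdot\psi$ has a *matrix* $\psi$, which is a list of non-tautological clauses over these variables. We write $\bot$ for the empty clause. Logarithms are to base 2.

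A *candidate* is a family $F$ of functions $f_x:\{0,1\}^{Y_x}\to\{0,1\}$, one for each $x\in X$. It extends every assignment $\alpha$ of $Y$ to an assignment $\alpha_F$ of all variables. We call $\alpha$ a *counterexample* to $F$ if $\alpha_F$ falsifies $\psi$. A candidate without counterexamples is a *model*, and a DQBF is *true* if it has a model. A *query* to $F$ asks for the value of one $f_x$ at one argument.

For $u\in Y$ let $X_u=\{x\in X\mid u\in Y_x\}$. We assume throughout that $X_u\ne\emptyset$, since otherwise $u$ can be deleted from the formula. A prefix is

- *linear* if any two sets $Y_x,Y_y$ are nested;
- a *forest* if any two sets $X_u,X_v$ are nested or disjoint.

The linear prefixes are the QBF prefixes, and they are forests. A prefix fails to be a forest exactly if it has five variables whose mutual dependencies are those of (1). Forests differ from the multi-linear prefixes of [21], where the sets $Y_x$ are nested or disjoint. Indeed, (1) is multi-linear.

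A calculus is *sound on* $\Pi$ if it refutes no true DQBF with prefix $\Pi$. It is *complete on* $\Pi$ if it refutes every false one.

We first describe the calculi with reduction. To treat universal pivots, we put for $p\in Y$
$$Y_p=\{u\in Y\mid X_u\supsetneq X_p,\ \text{ or } X_u=X_p\text{ and }u\text{ is listed before }p\}.$$
For a QBF this is the set of universal variables left of $p$.

Lines of LQU⁺-Res are clauses with at most one literal per variable. A universal variable $u$ has the *ordinary* literals $u,\neg u$ and the *merged* literal $u^*$. The rules are as follows.

- **Axiom.** Take a clause of the matrix.
- **Reduction.** Remove the literal of a universal variable $u$ from a clause that contains no variable of $X_u$.
- **Resolution.** Let the premises be $C_1\cup\{p\}$ and $C_2\cup\{\neg p\}$. A variable other than $p$ *clashes* if it occurs in both, but not as the same ordinary literal. Every clashing variable must be universal and outside $Y_p$. The resolvent is $C_1\cup C_2$, with the literals of each clashing $u$ replaced by $u^*$.

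LD-Q-Res allows only existential pivots, QU-Res allows no clashes, and Q-Res has both restrictions.

Lines of IRM-calc are sets of annotated literals $l^\sigma$. Here $l$ is a literal of some $x\in X$, and $\sigma$ is a partial map from $Y_x$ to $\{0,1,*\}$, whose entries we write as $c/u$. The operation $\mathrm{inst}_\tau$ adds to each such annotation the entries of $\tau$ for those variables of $Y_x$ on which it is still undefined. The rules are as follows.

- **Axiom.** For a matrix clause $B$, let $\tau_B$ be the smallest assignment falsifying its universal literals. Apply $\mathrm{inst}_{\tau_B}$ to the existential literals of $B$.
- **Instantiation.** From $C$ derive $\mathrm{inst}_\tau(C)$, where $\tau$ has values in $\{0,1\}$.
- **Merging.** Replace two literals $l^\mu,l^\nu$ with $\mathrm{dom}\,\mu=\mathrm{dom}\,\nu$ by one. Its annotation keeps their common entries and has $*$ where they differ.
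- **Resolution.** From $C_1\cup\{x^{\tau\cup\xi}\}$ and $C_2\cup\{\neg x^{\tau\cup\sigma}\}$ derive $\mathrm{inst}_\sigma(C_1)\cup\mathrm{inst}_\xi(C_2)$. The domains of $\tau,\xi,\sigma$ must be pairwise disjoint, and $\tau$ must have values in $\{0,1\}$.

IR-calc is the subsystem without merging and with $\xi=\sigma=\emptyset$.

Our proofs use two published theorems: Q-Res is complete on linear prefixes [16], and IR-calc is complete on all prefixes [9].

## 3 Problems with non-linear prefixes

The unsoundness example of [9] can be placed in any prefix that is not a forest. Choose $u,v,x,y,z$ as in (1), and take the matrix
$$\{x,v,z\},\quad\{\neg x,\neg v,z\},\quad\{y,u,\neg z\},\quad\{\neg y,\neg u,\neg z\}.$$
It has the model $x=u$, $y=\neg v$, $z=(u\leftrightarrow v)$.

In LD-Q-Res, resolving on $x$ and on $y$ gives $\{v^*,z\}$ and $\{u^*,\neg z\}$. Their resolvent reduces to $\bot$. In IRM-calc, the same two resolutions followed by merging give $\{z^{*/v}\}$ and $\{\neg z^{*/u}\}$, which resolve to $\bot$.

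**Proposition 1 (essentially [9]).** *If $\Pi$ is not a forest, then LD-Q-Res, LQU⁺-Res and IRM-calc are unsound on $\Pi$.*

We turn to completeness. A non-linear prefix has existential variables $x,y$ and universal variables $u\in Y_x\setminus Y_y$ and $v\in Y_y\setminus Y_x$. Let $\chi$ consist of the eight clauses of four literals that express
$$x\oplus y=u\wedge v.\tag{2}$$
This is the winning condition of the CHSH game [13], and a variant of the formula in [1]. The resulting DQBF is false. Given a model, set all other universal variables to 0 and add up (2) modulo 2 over the four values of $(u,v)$. Each value of $f_x$ and of $f_y$ occurs twice, which gives $0=1$.

Every clause derivable in QU-Res is a propositional consequence of $\chi$. Only reduction needs checking. Suppose that a literal of $u$ is reduced, leaving a clause $D$. Then $x$ does not occur in $D$. If an assignment satisfying $\chi$ falsified $D$, we could set $u$ to falsify the reduced literal and then set $x$ to restore (2). This would falsify the premise. The case of $v$ is symmetric. As $\chi$ is propositionally satisfiable, QU-Res cannot derive $\bot$.

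For LD-Q-Res, call a clause *$x$-stuck* if it contains $u^*$ and a literal of $x$. Call it *$y$-stuck* if it contains $v^*$ and a literal of $y$. We show by induction that every derivable clause is an axiom or is stuck.

Axioms admit no reduction, and reduction keeps a stuck clause stuck. Two axioms resolved on $x$ must agree on $y$ and $u$. By (2) they then differ on $v$, so the resolvent is $y$-stuck. The pivot $y$ is symmetric.

Now let one premise be stuck, say $x$-stuck. If the pivot is not $x$, the resolvent is $x$-stuck. If the pivot is $x$, the other premise contains no literal of $u$, so it is neither an axiom nor $x$-stuck. It is therefore $y$-stuck, and so is the resolvent. Hence $\bot$ is not derivable.

For LQU⁺-Res we double the universal variables, as in [3, 9]. Take the forest prefix
$$\forall u_0\,\forall u\,\forall v_0\,\forall v\,\exists x(u_0,u)\,\exists y(v_0,v),\tag{3}$$
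and add to each clause of $\chi$ literals of $u_0$ and $v_0$ with the same signs as those of $u$ and $v$. The only new case in the induction is a resolution of two axioms on a universal pivot. The pivot $u$ is forbidden, because $u_0\in Y_u$ clashes. The pivot $u_0$ merges $u$ and gives an $x$-stuck clause. The pivots $v$ and $v_0$ are symmetric.

Together with the completeness of Q-Res for QBF, this proves the following.

**Theorem 2.** *Each of Q-Res, QU-Res and LD-Q-Res is complete on $\Pi$ if and only if $\Pi$ is linear. LQU⁺-Res is incomplete on the forest prefix (3).*

## 4 Sound merging on forest prefixes

We now show that Proposition 1 describes every prefix on which merging is unsound. This cannot be done by enlarging the dependency sets to a chain and appealing to soundness for QBF. To see why, consider the formula of [1], which has prefix $\forall u\,\forall v\,\exists x(u)\,\exists y(v)$ and clauses
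$$\begin{array}{lll}\{x,y,u\},&\{x,y,\neg u,\neg v\},&\{x,\neg y,\neg u,v\},\\ \{\neg x,\neg y,u\},&\{\neg x,y,\neg u,v\},&\{\neg x,\neg y,\neg u,\neg v\}.\end{array}$$
It prescribes $x\oplus y$ as a function of $u,v$, so it becomes true if either dependency set is enlarged. Yet LD-Q-Res refutes it. Resolving the second and third columns on $x$ and reducing gives $\{y,v^*\}$ and $\{\neg y,v^*\}$. Resolving these with the first column and reducing gives $\{\neg x,u\}$ and $\{x,u\}$, and then $\bot$.

Instead we give an algorithm that uses a refutation to find a counterexample to any candidate. For the rest of the section we fix one of LQU⁺-Res and IRM-calc.

The algorithm transforms a refutation many times, so we need to control its size. Define the *weight* of a refutation as the larger of two numbers: the number of axiom and resolution steps, and the maximal number of literals in an axiom or a premise of a resolution step.

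In a refutation of weight $b$, every line has at most $2b$ literals. A one-premise step that changes its clause either decreases the number of literals or extends an annotation. A chain of such steps therefore has length at most $2b(|Y|+1)$. We always discard steps that change nothing and lines that do not contribute to the final $\bot$. The size of a refutation is then polynomial in its weight and the number of variables.

The *restriction* $\Phi[c/p]$ deletes the variable $p$ from the prefix, deletes the clauses satisfied by $p=c$, and deletes $p$ from the other clauses.

**Lemma 3.** *From a refutation of $\Phi=\Pi\cdot\psi$ one can compute each of the following in polynomial time, without increasing the weight.*

*(a) A refutation of $\Pi\cdot\psi'$, for any given $\psi'$ that contains a subclause of every clause of $\psi$.*

*(b) A refutation of $\Phi[c/x]$, for any given $c\in\{0,1\}$ and $x\in X$ with $Y_x=\emptyset$.*

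*(c) A value $c\in\{0,1\}$ and a refutation of $\Phi[c/u]$, if $u$ is the first listed universal variable with $X_u=X$.*

*Proof.* Write $l\le l'$ if $l'$ arises from $l$ by introducing stars. For LQU⁺-Res this means that $l=l'$, or that $l'=v^*$ and $l$ is a literal of $v$. For IRM-calc it means that $l'$ is $l$ with some, possibly none, of its annotation values changed to $*$. Write $C'\preceq C$ if there is an injection $h:C'\to C$ with $l\le h(l)$ for all $l\in C'$.

To derive a clause $C'\preceq C$, it suffices to derive one in which each literal is $\le$ some literal of $C$. In LQU⁺-Res injectivity is automatic. In IRM-calc, two literals with the same image can be merged, and the result is still $\le$ that image.

We treat (a), (b) and the LQU⁺-Res case of (c) together. For the last of these, first cut the refutation at the first line $E$ without existential literals. Up to this line $u$ is never reduced, because $X_u=X$. It is never merged, because $u\in Y_p$ for every variable $p\neq u$. Choose $c$ so that $u=c$ does not satisfy $E$. In (a) and (b) let $E=\bot$.

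Let $\ell$ be the literal made true by the restriction, and call a line *live* if it does not contain $\ell$. In (a) all lines are live. The line $E$ is live. Moreover, $\ell$ passes unchanged from a premise to the conclusion unless it is the resolved literal. By induction we derive from the new matrix a clause $C'\preceq C$ for every live line $C$.

*Axioms.* If $C$ comes from the matrix clause $B$, the new matrix contains a subclause of $B$. Take the axiom for that subclause, and in IRM-calc instantiate it by $\tau_B$.

*One-premise steps.* The premise $P$ is live, so we have $P'\preceq P$. For a reduction, reduce the same variable in $P'$ if it occurs there. This is allowed because $P'$ has no additional existential variables. For an instantiation, apply the same instantiation to $P'$. For a merging step, every literal of $P'$ is already $\le$ a literal of $C$.

*Resolution.* Let $P_1,P_2$ be the premises. Suppose first that one of them, say $P_1$, is live and that no literal of $P_1'$ is mapped to its resolved literal. In LQU⁺-Res we then have $P_1'\preceq C$. In IRM-calc we instantiate $P_1'$ by $\sigma$ with each $*$ changed to 0. Every resulting literal is $\le$ a literal of $\mathrm{inst}_\sigma(C_1)\subseteq C$.

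This case applies whenever a premise is not live. Indeed, the step then resolves $\ell$ against $\neg\ell$, so the other premise is live. Its replacement does not contain $\neg\ell$, because the new matrix does not.

In the remaining case both premises are live and both resolved literals have preimages. We resolve $P_1'$ and $P_2'$ on these preimages.

- In LQU⁺-Res, every variable that clashes in the new step also clashed in the old one. So the step is allowed, and its resolvent is $\preceq C$.
- In IRM-calc, the preimages are $x^{\tau\cup\xi'}$ and $\neg x^{\tau\cup\sigma'}$, where $\xi,\sigma$ arise from $\xi',\sigma'$ by introducing stars. The domains are as before, so the step is allowed. Each literal of its resolvent is $\le$ a literal of $C$.

We arrive at $E'\preceq E$, which is $\bot$ or reduces to $\bot$. Each axiom or resolution step has been replaced by at most one such step, whose axiom or premises are no larger. So the weight has not increased.

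It remains to prove (c) for IRM-calc. We give each line a *type*, which is 0, 1 or undefined, such that the entry for $u$ in each of its annotations equals the type.

The axiom from $B$ has type $\tau_B(u)$. Merging keeps the type. Instantiation by $\tau$ keeps a defined type and otherwise gives the type $\tau(u)$. In a resolution step where both premises have defined types, $u$ lies in $\mathrm{dom}\,\tau$, so the types agree and the resolvent has the same type. If only one premise has a defined type, then $u$ lies in $\mathrm{dom}\,\xi$ or $\mathrm{dom}\,\sigma$, and the rule copies its value to the literals of the other premise. If neither has one, the resolvent has none.

A defined type is thus always inherited by the conclusion. Since every line contributes to the last one, all defined types equal a single value $c$. If there are none, let $c=0$. No matrix clause used in the refutation is satisfied by $u=c$. Erasing $u$ from all annotations gives a refutation of $\Phi[c/u]$. ∎

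We can now describe the algorithm. It receives a DQBF $\Phi$ with a forest prefix and clauses $C_1,\dots,C_m$, a refutation of $\Phi$, and query access to a candidate $F$. It returns an index $j$ and an assignment $\alpha$ such that $\alpha_F$ falsifies $C_j$.

If there are no variables, the refutation uses an empty matrix clause, and we return its index. Otherwise we use the first of the following cases that applies. The sets $X_v$ of the remaining universal variables never change, so all prefixes that arise are forests.

**Case 1: some $x\in X$ has $Y_x=\emptyset$.** Query the constant $c=f_x$, apply Lemma 3(b), and recurse on $\Phi[c/x]$. Return the assignment found and the original clause corresponding to the clause found.

**Case 2: some $u\in Y$ has $X_u=X$.** Take the first such $u$ and obtain $c$ from Lemma 3(c). Recurse on $\Phi[c/u]$, with $u$ fixed to $c$ in all queries. Extend the assignment found by $u=c$, and again return the corresponding original clause.

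**Case 3: otherwise.** Choose $u$ with $X_u$ maximal under inclusion. Then $\emptyset\ne X_u\ne X$. Since the prefix is a forest, each $X_v$ is contained in $X_u$ or disjoint from it. The prefix therefore splits into two non-empty parts with no dependencies between them. Call them $\Pi_1$ and $\Pi_2$, where $\Pi_1$ has at most half of the variables. Write $C_j=A_j\cup B_j$, with $A_j$ over $\Pi_1$ and $B_j$ over $\Pi_2$.

We maintain a set $J$ of indices, initially empty. For each $j\in J$ we store an assignment $\alpha_j$ to the universal variables of $\Pi_1$ under which $F$ falsifies $A_j$. By Lemma 3(a), the given refutation of $\Phi$ yields a refutation of the matrix
$$\{A_j\mid j\notin J\}\cup\{B_j\mid j\in J\}.$$
The two halves of this matrix share no variables, while the premises of a resolution step share the pivot. By induction, each line is derived from one half alone. So we have a refutation of one half.

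- If it refutes $\Pi_1\cdot\{A_j\mid j\notin J\}$, a recursive call gives some $j\notin J$ and a suitable $\alpha_j$. We add $j$ to $J$ and repeat.
- If it refutes $\Pi_2\cdot\{B_j\mid j\in J\}$, a recursive call gives some $j\in J$ and an assignment $\beta$ under which $F$ falsifies $B_j$. We return $j$ and $\alpha_j\cup\beta$. As there are no dependencies between the parts, both $A_j$ and $B_j$ are false under this assignment.

Case 3 thus makes at most $m$ calls on the smaller part and one call on the other.

Let $T(n)$ be the maximal total number of calls on inputs with $n$ variables and at most $m$ clauses. We claim that $T(n)\le(3n-1)m^{\log n}$ for $n\geq1$. We have $T(1)=2$, and Cases 1 and 2 need at most $1+T(n-1)$ calls. In Case 3 the parts have $n_1\le n/2$ and $n_2=n-n_1$ variables. As $m\cdot m^{\log n_1}\le m^{\log n}$, the number of calls is at most
$$1+m\,T(n_1)+T(n_2)\le 1+(3n_1-1)m^{\log n}+(3n_2-1)m^{\log n}\le(3n-1)m^{\log n}.$$

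Each call makes at most one query itself. Since weights never increase, its own work is polynomial in the size of the original input. We have proved the following.

**Theorem 4.** *Let $\Phi$ be a DQBF with a forest prefix, $n\ge1$ variables and $m$ clauses. Let $\pi$ be an LQU⁺-Res or IRM-calc refutation of $\Phi$. Given $\Phi$, $\pi$ and query access to any candidate, a deterministic algorithm finds a counterexample with at most $3n\cdot m^{\log n}$ queries, in time $m^{\log n}\cdot\mathrm{poly}(|\Phi|+|\pi|)$.*

In particular, such a formula has no model. Recall that LD-Q-Res is a subsystem of LQU⁺-Res, and that IRM-calc contains the complete system IR-calc. With Proposition 1 we obtain the classification.

**Theorem 5.** *For every prefix $\Pi$ the following are equivalent.*

1. *$\Pi$ is a forest.*
2. *LD-Q-Res is sound on $\Pi$.*
3. *LQU⁺-Res is sound on $\Pi$.*
4. *IRM-calc is sound and complete on $\Pi$.*

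## 5 A quasi-polynomial lower bound for extraction

On linear prefixes Case 3 never occurs, and the algorithm runs in polynomial time with at most $|X|$ queries. We now show that the quasi-polynomial cost on forests is unavoidable.

In the equality formulas of [7], the universal player must copy a string of $k$ existential bits. We put this string on a separate branch of the prefix, where it is read one bit at a time. We then guard every access to it by a smaller copy of the whole construction.

Fix a power of two $k\ge2$. We define DQBFs $G_d$, each with a distinguished existential *output* variable $e$. The formula $G_0$ has prefix $\exists e(\emptyset)$ and the single clause $\{e\}$.

To build $G_{d+1}$, take variable-disjoint copies $L$ and $R$ of $G_d$, with outputs $e_L$ and $e_R$. Add the following variables:

- a block $W$ of $\log k$ universal variables, which is added to all dependency sets in $L$;
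- a block $V=\{v_1,\dots,v_k\}$ of universal variables, which is added to all dependency sets in $R$;
- an existential variable $x$, with the same enlarged dependency set as $e_L$;
- existential variables $t_1,\dots,t_k$ and the new output $e$, with the same enlarged dependency set as $e_R$.

Identify the assignments to $W$ with $1,\dots,k$, and let $D_i$ be the clause over $W$ that is false exactly at $i$. The matrix consists of the clauses of $L$ and $R$ together with
$$D_i\cup\{\neg e_L,x,v_i,\neg t_i\},\qquad D_i\cup\{\neg e_L,\neg x,\neg v_i,\neg t_i\}\qquad(1\le i\le k),\tag{4}$$
$$\{\neg e_R,t_1,\dots,t_k,e\}.\tag{5}$$
Finally, $\Phi_{k,d}$ is $G_d$ with the additional clause $\{\neg e\}$.

**Lemma 6.** *For $d\geq 1$, the formula $\Phi_{k,d}$ has a forest prefix, $\Theta(k2^d)$ variables and $\Theta(k2^d)$ clauses. It has LD-Q-Res and IRM-calc refutations of size polynomial in $k2^d$.*

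*Proof.* Both counts satisfy $a_{d+1}=2a_d+\Theta(k)$.

The sets $X_u$ for $u\in W$ and for $u\in V$ are the two disjoint sides of the construction. Every other $X_u$ lies within one side. It gains $x$ exactly if it contains $e_L$, and it gains $t_1,\dots,t_k,e$ exactly if it contains $e_R$. This preserves both inclusion and disjointness, so the prefix is a forest.

We show by induction that LD-Q-Res derives from $G_d$ the clause
$$K=\{e\}\cup\{u^*\mid u\in Y_e\}.$$
For $d=0$ this is an axiom. In $G_{d+1}$ the derivations within $L$ and $R$ remain valid. They give clauses $K_L$ and $K_R$, which mention neither $W$ nor $V$.

For each $i$, resolve the two clauses (4) on $x$. This merges $v_i$, which is allowed since $v_i\notin Y_x$. Resolve the result with $K_L$ on $e_L$. The only existential variable left is $t_i$, so we can reduce to $\{v_i^*,\neg t_i\}$. Now resolve (5) with these $k$ clauses in turn, and then with $K_R$. Apart from the resolutions on $x$, no step has a clash. The result is $K$.

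Each of $K_L$ and $K_R$ is derived once, and we add polynomially many steps in $k$ and $d$. In $\Phi_{k,d}$ we finish by resolving $K$ with $\{\neg e\}$ and reducing.

In IRM-calc the same sequence of resolutions derives the unit clause consisting of $e$ annotated with $*$ on all of $Y_e$. After resolving (4) on $x$, we merge $\neg t_i^{0/v_i}$ and $\neg t_i^{1/v_i}$. Resolution on $e_L$ then gives $\{\neg t_i^{*/v_i}\}$. In this step and all later ones, the two resolved literals have annotations with disjoint domains, so the steps are allowed. ∎

For the lower bound we define a random model $F_d$ of $G_d$. The model $F_0$ sets $e=1$.

For $F_{d+1}$, draw independent copies $L_1,\dots,L_k$ and $R_\beta$, $\beta\in\{0,1\}^k$, of $F_d$. We call these the *components*. Independently draw a uniform string $s\in\{0,1\}^k$. Let $j(\beta)$ be the first position where $\beta$ differs from $s$, with $j(s)=0$.

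When $W$ has value $i$, the variables of $L$ follow $L_i$, and we set $x=e_L\wedge s_i$. When $V$ has value $\beta$, the variables of $R$ follow $R_\beta$, and we set
$$t_i=e_R\wedge[j(\beta)=i],\qquad e=e_R\wedge[j(\beta)=0].$$

These functions respect the dependency sets, and they satisfy (5) and the clauses of $L$ and $R$. If $W$ has value $i$ and $e_L=t_i=1$, then $x=s_i\ne v_i$. So they also satisfy (4), and $F_{d+1}$ is always a model.

An algorithm *hits* a model of $G_d$ if it queries the output variable and receives the answer 1. Put $\varepsilon=3\log(k+1)/k$.

**Lemma 7.** *Consider any randomised algorithm with query access to $F_d$, and let $Q$ be the number of its queries. Then*
$$\Pr[\text{the algorithm hits }F_d]\le\varepsilon^d\,\mathbb E[Q].$$

*Proof.* For $d=0$, a hit requires at least one query.

Now consider $F_{d+1}$. Every query to it can be answered using one query to one component. Queries to variables of $L$ and $R$ are passed on directly. Queries to $x$, $t_i$ or $e$ are passed to the output variable of the relevant component. If that output is 0, the answer is 0. If it is 1, the component has been hit, and the answer is determined by $s_i$ for $L_i$, or by $j(\beta)$ for $R_\beta$.

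Let $H$ be the number of components that are hit. For a fixed component, this simulation is a randomised algorithm querying it, with $s$ and the other components as part of its randomness. Applying the induction hypothesis to each component and summing gives
$$\mathbb E[H]\le\varepsilon^d\,\mathbb E[Q].\tag{6}$$

Next fix the algorithm's random choices and all components, leaving only $s$ random. The run is now described by a decision tree for $s$. The tree reads $s_i$ when $L_i$ is first hit, and $j(\beta)$ when $R_\beta$ is first hit. Each node has at most $k+1$ children, and $H$ is the depth of the leaf reached.

If the tree is a single leaf, then $H=0$ for all $s$ and $F_{d+1}$ is not hit. Otherwise $H\ge1$ for all $s$. In that case, a path on which $F_{d+1}$ is hit contains an answer $j(\beta)=0$, so only the string $s=\beta$ follows it. Let $t=k/(2\log(k+1))$. The tree has at most $(k+1)^t=2^{k/2}$ leaves of depth at most $t$. So at most a $2^{-k/2}$ fraction of all strings lead to a hit of $F_{d+1}$ with $H\le t$.

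Averaging over the fixed choices and using Markov's inequality, we obtain
$$\Pr[F_{d+1}\text{ is hit}]\le\Pr[H>t]+2^{-k/2}\Pr[H\ge1]\le\Big(\frac1t+2^{-k/2}\Big)\mathbb E[H].$$
For $k\ge2$ we have $k2^{-k/2}\le\log(k+1)$, so the factor in parentheses is at most $\varepsilon$. The claim follows from (6). ∎

Suppose that an algorithm makes at most $q$ queries and, for every candidate for $\Phi_{k,d}$, finds a counterexample with probability at least $1/2$. Run it on $F_d$. Since $F_d$ is a model of $G_d$, a counterexample must falsify $\{\neg e\}$. One further query, to $e$ at the returned assignment, is therefore a hit with probability at least $1/2$. Lemma 7 gives
$$q+1\ge\frac12\left(\frac{k}{3\log(k+1)}\right)^d.$$

Take $k=2^d$. Then $q\ge2^{d^2-O(d\log d)}$. By Lemma 6, both $\log n$ and $\log m$ equal $2d+O(1)$, so $m^{\log n}=2^{4d^2+O(d)}$. This yields our lower bound.

**Theorem 8.** *The DQBFs $\Phi_{2^d,d}$ have forest prefixes and polynomial-size refutations in LD-Q-Res, LQU⁺-Res and IRM-calc. Let $n$ and $m$ be their numbers of variables and clauses. Any randomised algorithm that, given query access to an arbitrary candidate, finds a counterexample with probability at least $1/2$ needs*
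$$m^{(1/4-o(1))\log n}$$
*queries in the worst case. This holds even if the algorithm is given a refutation and has unlimited computation time.*

We remark that IR-calc behaves differently on every prefix. Given one of its refutations, walk from $\bot$ to an axiom. Maintain an assignment $\alpha$ to $Y$ such that the candidate falsifies $\mathrm{inst}_\alpha(C)$ for the current line $C$. At a resolution step, one query selects the premise. At an instantiation by $\tau$, overwrite $\alpha$ with $\tau$. At the axiom from $B$, overwriting $\alpha$ with $\tau_B$ gives a counterexample. By Theorem 8, every IR-calc refutation of $\Phi_{2^d,d}$ therefore has a single path containing $m^{(1/4-o(1))\log n}$ resolution steps.

Two questions remain open. Theorem 8 concerns query access, and does not cover algorithms that inspect circuits for the candidate. Also, Theorem 2 does not determine exactly the prefixes on which LQU⁺-Res is complete.
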